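\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Ltwo}{{\mathcal L}_2}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\large\bf HARMONIC RITZ VALUES AND CONSTRAINED DISSIPATIVITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frequency domain inequality on an interval is known to be
equivalent to a dissipation inequality along the trajectories that
obey a matrix integral constraint. We give a short, self-contained
proof of this theorem in Fradkov's form, which does not assume
stability. One implication takes a single diagonalization of a
Hermitian form, and the other takes one explicit family of
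trajectories. No KYP lemma, S-procedure or separation theorem is
used, and the hypothesis of controllability is removed.
\end{abstract}

{\bf Keywords.} Frequency domain inequality, finite frequency range,
dissipativity, harmonic Ritz values.

\section{Introduction}

The generalized Kalman--Yakubovich--Popov (KYP) lemma \cite{IMF,IH}
turns a frequency domain inequality (FDI) on an interval into a
linear matrix inequality. Iwasaki, Hara and Fradkov \cite{IHF} showed,
for stable systems, that the FDI is also equivalent to a time domain
inequality (TDI) along the trajectories that satisfy a matrix integral
constraint. Their argument involves that lemma and estimates of
transients; see the account in \cite{ZHBD}. Fradkov
\cite[Theorem 4]{F} removed the stability assumption by combining the
generalized KYP lemma with a conic S-procedure, which needs a
convexity lemma, a separation theorem and a strictly feasible
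trajectory. A behavioral version of the equivalence is given in
\cite{KKH}.

The shortest route from the FDI to the TDI that we can assemble from
the literature splits the Gramian of a trajectory into rank one terms
belonging to single frequencies. Such splittings come from Rantzer's
proof of the KYP lemma \cite{R} and its interval versions
\cite{IMF,IH,PV}; for the Gramian point of view see \cite{YG,VMR}.
The result needed is Theorem~1 of Chao and Vandenberghe \cite{CV}. It
rests on a factorization lemma in which a skew-Hermitian contraction
is constructed from singular value and Schur decompositions. That
route does not give the converse implication.

The proof below keeps the idea of splitting into harmonics, but needs
no factorization lemma. We expand the trajectory in a suitable finite
orthonormal system. Each coefficient is then the amplitude of a
harmonic solution with frequency in the interval, and so is every
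value of the remainder, with the frequency at the left endpoint. The
orthonormal system is that of the harmonic Rayleigh--Ritz method of
numerical linear algebra \cite{M,B}, and the endpoint acts like the
fixed node of a Gauss--Radau rule. For the converse we apply a
polynomial differential operator to a test function, as is usual in
behavioral theory \cite{WT}. For a slowly modulated test function the
matrix constraint holds automatically, so there are no transients to
estimate and no strictly feasible trajectory to find.

Section 2 contains two lemmas on scalar signals. Section 3 states the
theorem and deduces it from them.

Our notation is as follows. The imaginary unit is $j$, the conjugate
transpose of $M$ is $M^*$, and $\He M=(M+M^*)/2$. All integrals are
over $[0,\infty)$ and $\Ltwo=\Ltwo[0,\infty)$. For scalar functions,
$\ip fg=\int f\bar g\,dt$ and $\|f\|^2=\ip ff$. We fix real numbers
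$\varpi_1<\varpi_2$ and put
\[
\Omega=[\varpi_1,\varpi_2],\qquad h=\varpi_2-\varpi_1,\qquad
\varpi_o=(\varpi_1+\varpi_2)/2 .
\]

\section{Frequencies of a signal space}

Let $\cD$ be the space of locally absolutely continuous functions
$f:[0,\infty)\to\C$ with $f(0)=0$ and $f,\dot f\in\Ltwo$. Put
\[
D=-j\,\frac{d}{dt},\qquad L=D-\varpi_1 .
\]
For $f,g\in\cD$ the product $f\bar g$ and its derivative are
integrable, so $f\bar g\to0$ at infinity. Integration by parts
therefore gives $\ip{Lf}g=\ip f{Lg}$. Define
\[
q(f)=\operatorname{Re}\ip{(D-\varpi_1)f}{(D-\varpi_2)f}.
\]
Since $D-\varpi_2=L-h$ and $D-\varpi_o=L-h/2$, we have
\begin{equation}\label{q}
q(f)=\|Lf\|^2-h\ip f{Lf}
    =\|(D-\varpi_o)f\|^2-(h/2)^2\|f\|^2 .
\end{equation}

\begin{lemma}\label{ritz}
Let $V\subset\cD$ be a finite-dimensional subspace on which $q\le0$.
Then there are an orthonormal basis $e_1,\dots,e_r$ of $LV$ and
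numbers $\omega_1,\dots,\omega_r\in\Omega$ such that
\begin{equation}\label{orth}
\ip{(D-\omega_k)f}{e_k}=0\qquad\text{for all } f\in V,\quad
k=1,\dots,r.
\end{equation}
\end{lemma}

{\it Proof.} If $Lf=0$ and $f(0)=0$, then $f=0$. Hence
$\ip{Lf}{Lg}$ is an inner product on $V$. Diagonalize the Hermitian
form $\ip f{Lg}$ with respect to it. This gives a basis
$f_1,\dots,f_r$ of $V$ and real numbers $\lambda_k$ such that, with
$e_k=Lf_k$,
\begin{equation}\label{diag}
\ip{Lf_l}{e_k}=\delta_{kl},\qquad \ip{f_l}{e_k}=\lambda_k\delta_{kl}.
\end{equation}
By (\ref{q}), $1-h\lambda_k=q(f_k)\le0$, so
$\omega_k:=\varpi_1+1/\lambda_k$ lies in $\Omega$. As
$D-\omega_k=L-1/\lambda_k$, (\ref{diag}) gives (\ref{orth}) for every
$f=f_l$. \eop

The $\omega_k$ are the harmonic Ritz values of $D$ on $V$ with shift
$\varpi_1$. The second lemma supplies spaces on which $q\le0$.

\begin{lemma}\label{slow}
Let $W\subset C_c^\infty(0,\infty)$ be a finite-dimensional subspace,
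and let $\varpi_1<\omega<\varpi_2$. For all sufficiently small
$\varepsilon>0$ we have $q\le0$ on the space
\[
W_\varepsilon=\{\,t\mapsto e^{j\omega t}g(\varepsilon t)\;:\;g\in W\,\}.
\]
\end{lemma}

{\it Proof.} Since $\dim W<\infty$, there is a constant $C$ with
$\|\dot g\|\le C\|g\|$ on $W$. Thus
$\|(D-\omega)f\|\le C\varepsilon\|f\|$ on $W_\varepsilon$, and
\[
\|(D-\varpi_o)f\|\le\bigl(|\omega-\varpi_o|+C\varepsilon\bigr)\|f\|
\le (h/2)\|f\|
\]
as soon as $C\varepsilon\le h/2-|\omega-\varpi_o|$. Now use
(\ref{q}). \eop

\section{Constrained dissipativity}

Let $A\in\C^{n\times n}$ and $B\in\C^{n\times m}$, and let $\Pi$ be a
Hermitian matrix of order $n+m$. By a {\it trajectory} we mean a
function $z=\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$
such that
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x(0)=0,\qquad x,u\in\Ltwo .
\end{equation}

\begin{theorem}\label{main}
The following two conditions are equivalent.
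\begin{itemize}
\item[(i)] For every $\omega\in\Omega$ with $\det(j\omega I-A)\ne0$,
\begin{equation}\label{fdi}
\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix}^*\Pi
\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix}\le0 .
\end{equation}
\item[(ii)] The inequality
\begin{equation}\label{tdi}
\int z^*\Pi z\,dt\le0
\end{equation}
holds for every trajectory that satisfies
\begin{equation}\label{iqc}
G(x):=\He\int(\varpi_1x+j\dot x)(\varpi_2x+j\dot x)^*\,dt\le0 .
\end{equation}
\end{itemize}
\end{theorem}

This is Theorem~4 of \cite{F} without its hypothesis that $(A,B)$ is
controllable. Taking $\varpi_1<\varpi_2$ loses nothing: $G$ is
symmetric in the two numbers, and \cite{F} requires $\Omega$ to have
nonempty interior. The matrix $A$ may have eigenvalues anywhere,
including on $j\Omega$.

For real systems the constraint can be written as a bound on the speed
of the state, as in \cite[Corollary 1]{F}.

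\begin{coro}\label{real}
Let $A$, $B$, $\Pi$ be real and let $\varpi>0$. Then (\ref{fdi})
holds for all $|\omega|\le\varpi$ with $\det(j\omega I-A)\neq0$ if and
only if (\ref{tdi}) holds for all real trajectories with
\begin{equation}\label{rate}
\int\dot x\dot x^{\sf T}dt\le\varpi^2\int xx^{\sf T}dt .
\end{equation}
The same is true for the range $|\omega|\ge\varpi$ when (\ref{rate})
is reversed.
\end{coro}

The condition $x(0)=0$, left implicit in that corollary of \cite{F},
is needed. For $\dot x=u$ and $z^{\sf T}\Pi z=-2xu$, the left side of
(\ref{fdi}) vanishes. Yet $x=e^{-\varpi t}$ gives equality in
(\ref{rate}) and $\int z^{\sf T}\Pi z\,dt=1$.

\medskip
{\it Proof of Theorem \ref{main}.} For a trajectory $z$ put
$V=\{c^*x:c\in\C^n\}$. This is a finite-dimensional subspace of
$\cD$, and $c^*G(x)c=q(c^*x)$. Hence
\begin{equation}\label{scalar}
G(x)\le0\quad\Longleftrightarrow\quad q\le0\ \text{ on } V .
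\end{equation}

\smallskip
{\it (i)$\Rightarrow$(ii).} Since $x(0)=0$, the state stays in the
reachable subspace. Restricting the system to this subspace changes
neither $V$ nor the frequency response, so we may assume that $(A,B)$
is controllable and that (\ref{fdi}) holds for all but finitely many
$\omega\in\Omega$.

Put $M(\omega)=[\,A-j\omega I,\ \ B\,]$. At those $\omega$,
inequality (\ref{fdi}) says that
\begin{equation}\label{ker}
\zeta^*\Pi\zeta\le0\qquad\text{whenever } M(\omega)\zeta=0 .
\end{equation}
By controllability $M(\omega)$ always has full row rank, so the
projector $I-M^*(MM^*)^{-1}M$ onto its kernel is continuous in
$\omega$. Thus (\ref{ker}) holds for all $\omega\in\Omega$.

Let $z$ be a trajectory satisfying (\ref{iqc}). By (\ref{scalar}),
Lemma~\ref{ritz} applies to $V$. With the $e_k$ and $\omega_k$ of that
lemma, expand
\[
z(t)=\sum_{k=1}^r z_ke_k(t)+w(t),\qquad
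z_k=\int z\,\bar e_k\,dt\in\C^{n+m}.
\]
The entries of $w$ are orthogonal to all the $e_k$, so
\begin{equation}\label{pyth}
\int z^*\Pi z\,dt=\sum_{k=1}^r z_k^*\Pi z_k+\int w^*\Pi w\,dt .
\end{equation}
The state equation reads $M(\omega)z=j(D-\omega)x$ for every
$\omega$. Therefore
\begin{align*}
M(\omega_k)z_k&=j\int\bigl((D-\omega_k)x\bigr)\bar e_k\,dt=0,\\
M(\varpi_1)w&=j\Bigl(Lx-\sum_{k=1}^r e_k\int(Lx)\,\bar e_k\,dt\Bigr)=0
\quad\text{almost everywhere}.
\end{align*}
The first line follows from (\ref{orth}). The second holds because the
entries of $Lx$ lie in $LV$, of which the $e_k$ are an orthonormal
basis. By (\ref{ker}), every term on the right of (\ref{pyth}) is
nonpositive. This proves (\ref{tdi}).

\smallskip
{\it (ii)$\Rightarrow$(i).} By continuity it suffices to treat
$\varpi_1<\omega<\varpi_2$ with $\det(j\omega I-A)\ne0$. Fix
$v\in\C^m$ and consider the polynomial vector
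\[
p(s)=\begin{bmatrix}\operatorname{adj}(sI-A)Bv\\ \det(sI-A)\,v\end{bmatrix}
=\sum_{k=0}^n p_k\,(s-j\omega)^k .
\]
It satisfies $[\,A-sI,\ B\,]\,p(s)=0$, so $p(d/dt)\varphi$ is a
trajectory for every $\varphi\in C_c^\infty(0,\infty)$. Choose
$\psi\in C_c^\infty(0,\infty)$ with $\|\psi\|=1$, and take
$\varphi(t)=\sqrt\varepsilon\,e^{j\omega t}\psi(\varepsilon t)$. The
resulting trajectory is
\begin{equation}\label{test}
z(t)=\sqrt\varepsilon\,e^{j\omega t}\sum_{k=0}^n
\varepsilon^kp_k\,\psi^{(k)}(\varepsilon t).
\end{equation}
Its entries lie in $W_\varepsilon$, where
$W=\operatorname{span}\{\psi,\psi',\dots,\psi^{(n)}\}$. By
Lemma~\ref{slow} and (\ref{scalar}), it satisfies (\ref{iqc}) for all
small $\varepsilon$. Substituting $\tau=\varepsilon t$ and letting
$\varepsilon\to0$, we get from (ii)
\[
0\ge\int z^*\Pi z\,dt\ \longrightarrow\ p_0^*\Pi p_0,\qquad
p_0=\det(j\omega I-A)
\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix}v .
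\]
As $v$ is arbitrary, (\ref{fdi}) follows. \eop

{\it Remark.} The theorem remains true if $\Omega$ is replaced by
$\Omega'=(-\infty,\varpi_1]\cup[\varpi_2,\infty)$ and (\ref{iqc}) by
$G(x)\ge0$. Only two steps change.

In Lemma~\ref{ritz} we now have $q\ge0$ on $V$, so $h\lambda_k\le1$.
If $\lambda_k\ne0$, then $\omega_k\in\Omega'$ and the argument is as
before. If $\lambda_k=0$, then $e_k\perp V$ by (\ref{diag}), so the
state part of $z_k$ is zero. In that case $z_k^*\Pi z_k\le0$ follows
by letting $\omega\to\infty$ in (\ref{fdi}). The remainder $w$ is
handled as before, since $\varpi_1\in\Omega'$.

In Lemma~\ref{slow} we take $|\omega-\varpi_o|>h/2$. Then
$\|(D-\varpi_o)f\|\ge(|\omega-\varpi_o|-C\varepsilon)\|f\|$ gives
$q\ge0$ on $W_\varepsilon$ for small $\varepsilon$.

\medskip
{\it Proof of Corollary \ref{real}.} Take $\varpi_2=-\varpi_1=\varpi$,
so that $G(x)=\int(\dot x\dot x^*-\varpi^2xx^*)\,dt$. For both
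frequency ranges, the TDI follows from the FDI by Theorem~\ref{main}
and the Remark.

For the converse, only the trajectories (\ref{test}) were used. Let
such a $z$ be supported in $(0,T)$, and extend it by zero to $t<0$.
Then
\[
\tilde z(t)=\operatorname{Re}z(t)+\operatorname{Im}z(t-T)
\]
is a real trajectory whose two summands have disjoint supports. Hence
$\int\tilde z^{\sf T}\Pi\tilde z\,dt=\int z^*\Pi z\,dt$, and
$G(\tilde x)=\frac12\bigl(G(x)+\overline{G(x)}\bigr)$ is semidefinite
of the same sign as $G(x)$. So $\tilde z$ can be used in place of
$z$. \eop

\section{Conclusions}

The equivalence between an FDI on an interval and constrained
dissipativity follows from integration by parts and the spectral
theorem for Hermitian matrices. Identity (\ref{pyth}) explains why it
holds. The integrated supply of a constrained trajectory is a sum of
supplies of harmonic solutions, taken at the left endpoint and at no
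more than $n$ other frequencies of the interval. Neither stability nor
controllability is required. The argument does not construct the
matrix multipliers of the generalized KYP lemma or of the conic
S-procedure, and the equivalence does not depend on their existence.

\end{document}
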